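\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bp}{\mathbf{p}}
\DeclareMathOperator{\sgc}{sc}

\title{Mixtures of Inverse Gamma Distributions and Benford's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Benford's Law asks that the logarithm of a random variable be uniform modulo $1$. An inverse gamma distribution with small shape parameter nearly obeys it, and we ask how much closer a mixture of $n$ such distributions can come. When the shapes lie in $[\alpha,\alpha+1]$, we determine the least possible Kolmogorov deviation for every $n$ and every base $B$. It has order $n^{\alpha-3/2}e^{-\pi^2n/\log B}$. The length $1$ is a sharp threshold: for every $d>1$ there is a $c>0$ such that, for all large $n$, some mixture with shapes in $[\alpha,\alpha+d]$ has deviation at most $e^{-(1+c)\pi^2n/\log B}$.
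\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation}

Fix a base $B>1$, not necessarily an integer. The \emph{significand} $S_B(x)$ of $x>0$ is the number in $[1,B)$ obtained on dividing $x$ by a suitable integer power of $B$.

\begin{defn}[Benford's Law]
A positive random variable $X$ is Benford in base $B$ if $\operatorname{Prob}(S_B(X)\le s)=\log_Bs$ for $1\le s<B$.
\end{defn}

Departures from this law are used to screen data for fraud, so it matters how near to it a given statistical model can be. Durst, Huynh, Lott, Miller, Palsson, Touw and Vriend \cite{D} studied the inverse gamma distribution, which describes the mobility of atoms in protein structures. They expanded its deviation from Benford's Law in a Fourier series, and observed numerically that the deviation grows with the shape parameter. Related expansions and upper bounds appear in \cite{CLM,DL}, for the generalized gamma family in \cite{BDM}, and for mixtures of exponentials in \cite{CLMa}. Sharp lower bounds are scarcer; see \cite{BH} for the case of uniform distributions.

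Protein data are now also fitted by finite mixtures of shifted inverse gamma distributions \cite{MBM}, and mixing is a standard explanation of Benford behavior \cite{H}. Leaving the shifts aside, we are led to our main question: how close to Benford can a mixture of $n$ inverse gamma distributions be? The plots in \cite{D} suggest giving every component the smallest shape allowed. We show that this is exactly right when the shapes range over an interval of length at most $1$, and that it loses an exponential factor for every longer interval.

The closest earlier work concerns components of a single shape. The question is then one of optimal quadrature, and Nguyen Thi Thieu Hoa \cite{N} proved that equally spaced nodes are optimal on convolution classes with a variation diminishing kernel. We claim no new idea in that case. The formulas in \cite{N} may use derivatives, which here correspond to raising a shape by an integer, but each derivative is charged as an extra node. For Gaussian mixtures of a common variance, Ma, Wu and Yang \cite{MWY} obtain lower bounds from the rank of a Toeplitz matrix, and they note the difficulty of letting location and width vary together. Here every component has its own scale and its own shape, and is charged once.

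\subsection{Results}

For a shape $a>0$ and a scale $\beta>0$, let $X_{a,\beta}$ have density $\beta^ax^{-a-1}e^{-\beta/x}/\Gamma(a)$ on $(0,\infty)$.

\begin{defn}
An \emph{$n$-mixture} is a random variable whose law is a convex combination of the laws of at most $n$ variables $X_{\alpha_j,\beta_j}$, with weights $w_j>0$. It is \emph{geometric of shape $\alpha$} if it has $n$ components, each of shape $\alpha$ and weight $1/n$, and the numbers $\log_B\beta_j$ are equally spaced modulo $1$.
\end{defn}

Let $F_B$ be the distribution function of $\log_BX \bmod 1$. Then $X$ is Benford exactly when $F_B(z)=z$ on $[0,1]$, and as in \cite{D} we measure the deviation by
\begin{equation}
\Delta(X)\ :=\ \max_{z\in[0,1]}|F_B(z)-z|.
\end{equation}
Throughout, $L:=\log B$. Put
\begin{equation}\label{eq:Estar}
E^*(z)\ :=\ \sum_{k\ne0}\frac{\Gamma(\alpha+2\pi ikn/L)}{\Gamma(\alpha)}\,\frac{e^{2\pi iknz}}{2\pi ikn},
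\qquad \Delta_n^*\ :=\ \frac{\max E^*-\min E^*}{2}.
\end{equation}
By Stirling's formula the terms $k=\pm1$ dominate, and for fixed $\alpha$ and $B$,
\begin{equation}\label{eq:asy}
\Delta_n^*\ \sim\ \frac{(2\pi)^\alpha}{\pi\,\Gamma(\alpha)\,L^{\alpha-1/2}}\;n^{\alpha-3/2}e^{-\pi^2n/L}\qquad(n\to\infty).
\end{equation}

Theorem \ref{thm:lower} shows that $\Delta_n^*$ is the least deviation of an $n$-mixture with shapes in
\[
\cA_\alpha\ :=\ [\alpha,\alpha+1]\cup\{\alpha+2,\alpha+3,\dots\},
\]
and that only geometric mixtures attain it. Theorem \ref{thm:example} shows that for shapes in $[\alpha,\alpha+d]$, with any $d>1$, even the exponent $\pi^2/L$ in \eqref{eq:asy} can be improved.

Section \ref{sec:rep} gives two representations of $F_B'$. The lower bound is proved in Section \ref{sec:lower}, and the mixtures that beat it are constructed in Section \ref{sec:example}. Section \ref{sec:analysis} discusses examples and what remains open. In Appendix \ref{app} we show that, with shapes in $\cA_\alpha$, five components are necessary and sufficient to give exactly the Benford first-digit probabilities in base $10$.

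\section{Series and convolution representations for $F_B'(z)$}\label{sec:rep}

We work on $\T=\R/\mathbb Z$, identify densities with measures, and write $\hat m(k)=\int e^{-2\pi ikt}\,dm(t)$. Let $K_a$ be the density of $\log_BX_{a,1}\bmod 1$. Since $1/X_{a,1}$ is a gamma variable,
\begin{equation}\label{eq:Khat}
\hat K_a(k)\ =\ \Gamma(a+2\pi ik/L)/\Gamma(a),
\end{equation}
which is the series of \cite{D}. These coefficients never vanish, and they decay exponentially, so $K_a$ is real analytic. By the law of large numbers, suitable translates of $K_a$ tend weakly to the point mass $\delta_0$ as $a\to\infty$.

For $a<a'$, let $J_{a,a'}$ be the reduction modulo $1$ of the probability density proportional to
\begin{equation}\label{eq:J}
e^{-aLx}(1-e^{-Lx})^{a'-a-1},\qquad x>0.
\end{equation}
Set $J_{a,a}:=\delta_0$ and $e_a:=J_{a,a+1}$.

\begin{lem}\label{lem:rep}
Let $0<a\le a'\le a''$.
\begin{enumerate}
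\item We have $K_a=K_{a'}*J_{a,a'}$ and $J_{a,a''}=J_{a,a'}*J_{a',a''}$.
\item If $u=e_a*m$, then $m=u+u'/(aL)$. In particular, $K_{a+1}=K_a+K_a'/(aL)$.
\item If all shapes of a mixture are at most $A$, and $x_j:=\log_B\beta_j$, then
\begin{equation}\label{eq:nu}
F_B'\ =\ \sum_jw_jK_{\alpha_j}(\cdot-x_j)\ =\ K_A*\nu,\qquad \nu\ :=\ \sum_jw_jJ_{\alpha_j,A}(\cdot-x_j).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Euler's beta integral gives $\hat J_{a,a'}=\hat K_a/\hat K_{a'}$, and so $\hat e_a(k)=(1+2\pi ik/(aL))^{-1}$. Now compare Fourier coefficients, using in (3) that $X_{a,\beta}$ has the law of $\beta X_{a,1}$.
\end{proof}

\section{Bounding the deviation from below}\label{sec:lower}

\begin{thm}\label{thm:lower}
Let $B>1$, $\alpha>0$ and $n\ge1$.
\begin{enumerate}
\item Some geometric $n$-mixture of shape $\alpha$ has $\Delta(X)=\Delta_n^*$, and none has smaller deviation.
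\item Every other $n$-mixture with shapes in $\cA_\alpha$ has $\Delta(X)>\Delta_n^*$.
\end{enumerate}
\end{thm}

We first count sign changes. For a finite signed measure $m$ on $\T$, let $\sgc(m)$ be the supremum of the numbers $2k\ge0$ for which there are continuous $\phi_1,\dots,\phi_{2k}\ge0$, supported on disjoint closed arcs in cyclic order, with $(-1)^i\int\phi_i\,dm>0$. A bound on $\sgc$ survives weak limits. Subtracting one atom raises $\sgc$ by at most $2$, because the atom affects at most one $\phi_i$. For a real analytic $u$, let $Z(u)$ be its number of zeros on $\T$, with multiplicity.

The next lemma is a form of the classical cyclic variation diminishing property \cite{MSW}.

\begin{lem}\label{lem:cvd}
If $m\ne0$ and $a>0$, then $\sgc(e_a*m)\le\sgc(m)$ and $Z(K_a*m)\le\sgc(m)$.
\end{lem}

\begin{proof}
The function $u=e_a*m$ has bounded variation. Suppose it alternates in sign at continuity points $t_1<\dots<t_{2k}<t_{2k+1}=t_1+1$. By Lemma \ref{lem:rep}(2), the numbers
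\[
aL\int_{(t_i,t_{i+1})}e^{aLt}\,dm(t)\ =\ e^{aLt_{i+1}}u(t_{i+1})-e^{aLt_i}u(t_i)
\]
alternate in sign, so $\sgc(m)\ge2k$. This is the first claim. Since $K_a=e_a*\dots*e_{a+i-1}*K_{a+i}$, the kernel $K_a$ is a weak limit of translates of $e_a*\dots*e_{a+i-1}$. Hence also $\sgc(K_a*m)\le\sgc(m)$.

The functions $u_i=K_{a+i}*m$ are analytic and not identically zero. Given a list of $Z$ zeros of $u_i$ with multiplicities, Rolle's theorem for $e^{(a+i)Lt}u_i(t)$ gives a list of $Z$ zeros of $u_{i+1}$: lower each multiplicity by one, and add one point in each arc between listed points. Starting with $Z=Z(u_0)$, we reach some $u_i$ with $Z$ distinct zeros. Then $u_{i+1}$ takes both signs on each arc between them, so $Z\le\sgc(u_{i+1})\le\sgc(m)$.
\end{proof}

For the rest of this section, $X$ is an $n$-mixture with shapes in $\cA_\alpha$. Let $r\ge0$ be the least integer such that all its shapes are at most $A:=\alpha+r$, and define $\nu$ by \eqref{eq:nu}. The largest shape lies in $(A-1,A]$, so by \eqref{eq:J},
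\begin{equation}\label{eq:unbounded}
\text{$\nu$ does not have a bounded density.}
\end{equation}
In the next proof we insert the components in order of width, as is done to count the modes of a Gaussian mixture (see \cite{AEH}). The point is that a whole unit interval of shapes can be inserted at once.

\begin{lem}\label{lem:count}
For every probability measure $\mu$ on $\T$, we have $\sgc(J_{\alpha,A}*\mu-\nu)\le2n$.
\end{lem}

\begin{proof}
If $r=0$, we are subtracting at most $n$ atoms from $\mu$. Let $r\ge1$. For $\alpha\le a<\alpha+1$, the density \eqref{eq:J} defining $J_{a,\alpha+1}$ is $e^{-\alpha Lx}\varphi(x)$, where $\varphi(x)=(e^{Lx}-1)^{\alpha-a}$ is nonincreasing. Approximate $\varphi$ from below by step functions $c_0-\sum_ic_i\mathbf 1_{x>s_i}$ with $c_i\ge0$. This shows that $J_{a,\alpha+1}$ is a weak limit of measures $e_\alpha*(c\delta_0-\sigma)$ with $c\ge0$ and $\sigma\ge0$. The same holds for $a=\alpha+1$, on taking $\varphi=T\mathbf 1_{x\le1/T}$ with $T\to\infty$. Thus
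\[
m_1\ :=\ e_\alpha*\mu-\sum_{\alpha_j\le\alpha+1}w_jJ_{\alpha_j,\alpha+1}(\cdot-x_j)
\]
is a weak limit of measures $e_\alpha*m$, where $m$ is a positive measure minus one atom for each term of the sum. By Lemma \ref{lem:cvd}, $\sgc(m_1)\le2\#\{j:\alpha_j\le\alpha+1\}$. Now set
\[
m_{i+1}\ :=\ e_{\alpha+i}*m_i-\sum_{\alpha_j=\alpha+i+1}w_j\delta_{x_j}.
\]
By induction $\sgc(m_i)\le2\#\{j:\alpha_j\le\alpha+i\}$, and $m_r=J_{\alpha,A}*\mu-\nu$.
\end{proof}

Our last tool is the comparison argument of Kolmogorov \cite{K}.

\begin{lem}\label{lem:compare}
Let $U$ and $U^*$ be real analytic on $\T$, with $U^*$ nonconstant of period $1/n$. Suppose the range of $U$ lies in the range of $U^*$.
\begin{enumerate}
\item For every $\tau$ we have $Z(U^*(\cdot-\tau)-U)\ge2n$.
\item If equality holds for every $\tau$, then for each $c\in\R$ the range of $cU+U'$ lies in the range of $cU^*+(U^*)'$.
\end{enumerate}
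\end{lem}

\begin{proof}
Choose a minimum point $\xi$ and a maximum point $\xi'$ of $U^*$ with $\xi<\xi'<\xi+1/n$. The function $u=U^*(\cdot-\tau)-U$ is $\le0$ at the points $\tau+\xi+j/n$ and $\ge0$ at the points $\tau+\xi'+j/n$. So it vanishes on each of the $2n$ closed arcs between them. A zero at an endpoint is at least double, since both functions have an extremum there. This proves (1).

For (2), fix $t$. It suffices to find $s,s'$ with $U^*(s)=U^*(s')=U(t)$ and $(U^*)'(s')\le U'(t)\le(U^*)'(s)$. If $U(t)$ is an extreme value of $U^*$, all these derivatives vanish. Otherwise take $s\in(\xi,\xi')$ with $U^*(s)=U(t)$, and let $\tau=t-s$. If $U'(t)>(U^*)'(s)$, then $u$ is positive just left of $t$ and negative just right of $t$. The arc $[\tau+\xi,\tau+\xi']$ then holds three zeros, so $Z(u)\ge2n+2$, a contradiction. We find $s'\in(\xi',\xi+1/n)$ in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}, part (1)]
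Let $\mu_\tau$ be the uniform probability measure on the $n$ points $\tau+j/n$. A geometric mixture has $F_B'=K_\alpha*\mu_\tau$ for some $\tau$, so $F_B(z)-z=E^*(z-\tau)-E^*(-\tau)$ by \eqref{eq:Khat}. Its deviation is at least $\Delta_n^*$, with equality when $E^*(-\tau)$ is the midpoint of the range of $E^*$.
\end{proof}

\begin{proof}[Proof of part (2)]
Suppose $\Delta(X)\le\Delta_n^*$. Adding a suitable constant to $F_B(z)-z$ gives an analytic function $E$ on $\T$ whose range lies in that of $E^*$. Put $m_\tau:=J_{\alpha,A}*\mu_\tau-\nu$. The derivative of $E^*(\cdot-\tau)-E$ is $K_A*m_\tau$. Whenever $m_\tau\ne0$, Rolle's theorem and the three lemmas give
\begin{equation}\label{eq:chain}
2n\ \le\ Z(E^*(\cdot-\tau)-E)\ \le\ Z(K_A*m_\tau)\ \le\ \sgc(m_\tau)\ \le\ 2n.
\end{equation}

Assume $r\ge1$. Then $J_{\alpha,A}$ is bounded, so $m_\tau\ne0$ for all $\tau$ by \eqref{eq:unbounded}. Lemma \ref{lem:compare}(2) with $c=0$ shows that the range of $K_A*\nu$ lies in that of $K_A*J_{\alpha,A}*\mu_0$. We also have $Z(K_{A+i}*m_\tau)\le2n$ for all $i\ge0$ and all $\tau$. So we may apply Lemma \ref{lem:compare}(2) again with $c=AL,(A+1)L,\dots$ in turn. By Lemma \ref{lem:rep}(2) this yields
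\[
K_{A+i}*\nu\ \le\ \max\,(K_{A+i}*J_{\alpha,A}*\mu_0)\ \le\ \|J_{\alpha,A}\|_\infty\qquad(i\ge0).
\]
Letting $i\to\infty$ shows that $\nu$ has a bounded density, contrary to \eqref{eq:unbounded}.

Hence $r=0$ and $\nu=\sum_{j=1}^nw_j\delta_{x_j}$, where we add zero weights if necessary. Choose $j$ with $w_j\le1/n$ and let $\tau=x_j$. Then $m_\tau$ is a nonnegative measure minus $n-1$ atoms, so $\sgc(m_\tau)\le2n-2$. By \eqref{eq:chain} we must have $m_\tau=0$, and $X$ is geometric of shape $\alpha$.
\end{proof}

\section{Beating the bound with a longer interval of shapes}\label{sec:example}

A geometric $N$-mixture cancels the Fourier coefficients of $F_B'$ with $1\le|k|\le N-1$. We show that three distinct shapes allow one more to be cancelled, and then amplify this gain.

\begin{thm}\label{thm:example}
For every $d>1$ there is an integer $N$ such that the following hold for every $\alpha>0$.
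\begin{enumerate}
\item In every base sufficiently close to $1$, some $N$-mixture with shapes in $[\alpha,\alpha+d]$ has $\widehat{F_B'}(k)=0$ for $1\le|k|\le N$.
\item For every base $B>1$ and all sufficiently large $n$, some $n$-mixture with shapes in $[\alpha,\alpha+d]$ has
\[
\Delta(X)\ \le\ \exp\left(-\Big(1+\frac1{2N}\Big)\frac{\pi^2n}{\log B}\right).
\]
\end{enumerate}
In both parts three distinct shapes suffice.
\end{thm}

In \eqref{eq:nu}, the components of shape $A$ are atoms of $\nu$. We use two further components, and let $g$ be a constant minus their contribution to $\nu$. The atoms must then form a quadrature formula for the weight $g$. We factor $g=Rh$, with $R$ a trigonometric polynomial of degree $2$, and find an $M$-point formula of degree $M$ for $h$. A fixed point argument places all four zeros of $R$ at nodes. Multiplying by $R$, a device going back to Christoffel, then loses two degrees but saves four nodes.

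We need three classical facts. Below, $c$ and $C$ denote positive absolute constants, and $\|t\|$ is the distance from $t$ to $\mathbb Z$.
\begin{itemize}
\item \emph{Carath\'eodory--Toeplitz} \cite[\S4.1]{GS}. If $H\in L^1(\T)$ is real and $(\hat H(j-k))_{0\le j,k\le M}$ is positive semidefinite and singular, then exactly one nonnegative measure has the Fourier coefficients $\hat H(k)$ for $|k|\le M$. It is supported on at most $M$ points.
\item \emph{Remez} \cite[\S5.1]{BE}. If a real trigonometric polynomial of degree at most $M$ is bounded by $1$ in modulus outside a set of measure $s\le1/4$, then it is bounded by $e^{CMs}$ on $\T$.
\item \emph{Erd\H os--Tur\'an} \cite{ET}. If $\Pi(z)=\prod_{j=1}^M(z-e^{2\pi ix_j})$ with $x_j\in\T$, then the number of $x_j$ in an arc $I$ differs from $M|I|$ by at most $C\big(M\log((M+1)\max_{|z|=1}|\Pi|)\big)^{1/2}$.
\end{itemize}

\subsection{The two special components}

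Let $a\in[\alpha,\alpha+1]$ and $|\sigma|\le3/4$. By \eqref{eq:J}, on $(0,1]$ the density $J_{a,a+1-\sigma}$ is a positive multiple of
\[
V(t)\ :=\ \sum_{j\ge0}\psi(t+j),\qquad \psi(x):=x^{-\sigma}\chi(Lx),\qquad \chi(w):=e^{-aw}\Big(\frac{1-e^{-w}}{w}\Big)^{-\sigma}.
\]
Put $W_{a,\sigma}(t):=V(t)-V(1)$. This is analytic for $\operatorname{Re}t>0$. Let $\Sigma:=\{0<|t|\le1,\ |\arg t|\le\pi/8\}$.

\begin{lem}\label{lem:W}
Given $\alpha,\kappa>0$, for all sufficiently small $L$ we have
\begin{equation}\label{eq:W}
W_{a,\sigma}(t)\ =\ t^{-\sigma}-t+O(|\sigma t|+\kappa^2)
\end{equation}
for all $t\in\Sigma$ and all $a,\sigma$ as above, with an absolute implied constant.
\end{lem}

\begin{proof}
Let $\zeta(\sigma,t)$ be the Hurwitz zeta function, and set $u(t):=W_{a,\sigma}(t)-\zeta(\sigma,t)+\zeta(\sigma,1)$. The function $\chi$ is bounded on $|\arg w|\le\pi/3$, and analytic at $0$ with $\chi(0)=1$. Cauchy's estimate gives $\psi''(x)=O_\alpha(|x|^{-\sigma-2})$ for $|\arg x|\le\pi/4$, uniformly in $L$. By dominated convergence, $u''\to0$ uniformly on $1+\overline\Sigma$ as $L\to0$.

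Moreover $u(1)=0$, and $u(t)-u(t+1)=\psi(t)-t^{-\sigma}=O_\alpha(L)$ on $\Sigma$. In particular $u(2)\to0$. Hence $u\to0$ on $1+\overline\Sigma$, and then on $\Sigma$, uniformly in $t$, $a$ and $\sigma$. Finally,
\[
\zeta(\sigma,t)-\zeta(\sigma,1)-t^{-\sigma}+t\ =\ \zeta(\sigma,1+t)-\zeta(\sigma,1)+t.
\]
The right side is jointly analytic. It vanishes when $t=0$, and also when $\sigma=0$ because $\zeta(0,t)=\frac12-t$. So it is $O(|\sigma t|)$.
\end{proof}

After rescaling, our weight $g$ will look like
\[
G(s)\ :=\ \gamma+(s-\eta)-\lambda\log(s-\eta)-vs^{-b},\qquad s>\eta,
\]
with parameters $\bp=(\gamma,\lambda,\eta,v)$ and $b$. Let $G_0$ be the case $b=1/2$, $\bp=\bp_0$, where $\bp_0$ has $\lambda=24/5$, $\eta=1/5$, $v=10$, and $\gamma$ is chosen to make $G_0(1)=0$.

\begin{lem}\label{lem:G}
The function $G_0$ has a zero of order exactly $4$ at $s=1$, and is positive elsewhere on $(1/5,\infty)$. The Jacobian matrix $\mathsf J$ of $\bp\mapsto(G^{(i)}(1)/i!)_{i=0}^3$ at $\bp=\bp_0$, $b=1/2$ is invertible.
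\end{lem}

\begin{proof}
The first claim follows from
\[
G_0'(x^2)\ =\ 1-\frac{24}{5x^2-1}+\frac5{x^3}\ =\ \frac{5(x-1)^3(x^2+3x+1)}{x^3(5x^2-1)}.
\]
The four partial derivatives of $G$ in $\bp$ form a basis of the span of $1$, $\log(s-\frac15)$, $(s-\frac15)^{-1}$ and $s^{-1/2}$. Suppose a function in this span vanishes to order $4$ at $1$. Its derivative times $(s-\frac15)^2$ has the form $c_1+c_2s+c_3(s-\frac15)^2s^{-3/2}$ and vanishes to order $3$. The second derivative of this expression at $1$ is $-2c_3/5$. So $c_3=0$, then $c_1=c_2=0$, and the function is zero.
\end{proof}

Fix a disc $\Omega=\{|s-1|\le\rho_1\}$, with $\rho_1\le1/10$, in which $G_0$ vanishes only at $1$. The parameters will range over
\[
Q\ :=\ \{(\bp,b):\ |\bp-\bp_0|\le\rho,\ |b-\tfrac12|\le\rho^2\}.
\]
We choose three small quantities in order. First comes an absolute constant $\rho$. Next comes $\kappa$, the reciprocal of an integer, which is small in terms of $\rho$ and satisfies $5\kappa<d-1$. Last, $L$ is any number small enough for Lemma \ref{lem:W}. The symbol $o(1)$ refers to $\kappa\to0$, uniformly on $Q$ and in such $L$. Set
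\[
M:=\kappa^{-3},\qquad \epsilon:=\lambda\kappa,\qquad y:=\eta\kappa,\qquad A:=\alpha+1+\epsilon,\qquad t_*:=(v\kappa^{1+b})^{1/b}.
\]
Then $t_*\asymp\kappa^{1+1/b}=o(\kappa^{5/2})$. Extending each $W$ periodically from $(0,1]$, define
\begin{equation}
g(t)\ :=\ \kappa^\epsilon+\gamma\kappa-W_{\alpha,-\epsilon}(t-y)-v\kappa^{1+b}\,W_{\alpha+\epsilon+b,\,b}(t).
\end{equation}
Thus, for some real $u_0$ and some $u_1,u_2>0$,
\begin{equation}\label{eq:gJ}
g\ =\ u_0-u_1J_{\alpha,A}(\cdot-y)-u_2J_{\alpha+\epsilon+b,A}.
\end{equation}

\begin{lem}\label{lem:h}
The following hold for all $(\bp,b)\in Q$.
\begin{enumerate}
\item The function $g(\kappa s)/\kappa$ extends analytically to $\Omega$, equals $G(s)+o(1)$ there, and has exactly four zeros $s_1,\dots,s_4$ in $\Omega$, with multiplicity. Hence $R(t):=\prod_{i=1}^4\sin\pi(t-\kappa s_i)$ is a real trigonometric polynomial of degree $2$. Put $h:=g/R$.
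\item For $|t|\le y$ we have $c\kappa^4\le R(t)\le C\kappa^4$ and
\begin{equation}\label{eq:near}
g(t)\ =\ 1+o(1)-(t_*/t)^b\,\mathbf 1_{t>0}.
\end{equation}
There is a $t_0\sim t_*$ such that $h<0$ on $(0,t_0)$ and $h>0$ on $(t_0,y]$.
\item For $\|t\|>y$ we have $c\kappa\|t\|^{-4}\le h(t)\le C\kappa^{-4}$.
\end{enumerate}
Moreover, $h\in L^1(\T)$ depends continuously on $(\bp,b)$.
\end{lem}

\begin{proof}
Let $t=\kappa s$ and $x=s-\eta$, where either $t\in(y,1]$ or $s\in\Omega$. By \eqref{eq:W},
\begin{equation}\label{eq:far}
\frac{g(t)}\kappa\ =\ \gamma+\kappa^\epsilon\,\frac{1-x^\epsilon}{\kappa}+x\,(1+O(\kappa))-vs^{-b}+o(1).
\end{equation}
The second term is $-\lambda\log x+o(1)$ on compact subsets of $\operatorname{Re}x>0$. So Rouch\'e's theorem and Lemma \ref{lem:G} give (1), with $|s_i-1|<\rho_1/2$. The zeros are symmetric under conjugation, so $R$ is real. Since $R(1/2)>0$, we have $R\ge c\kappa^4$ at all points of $\T$ outside $\kappa\Omega$. Also $|R(t)|\le C\max(\kappa,\|t\|)^4$.

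For $|t|\le y$, \eqref{eq:W} gives $W_{\alpha,-\epsilon}(1+t-y)=O(\kappa)$, and \eqref{eq:near} follows. Thus every zero of $g$ in $(0,y]$ is asymptotic to $t_*$. The estimate $g(t)=1+o(1)-(t_*/t)^b$ also holds for complex $t$ with $|t-t_*|\le t_*/4$. By Rouch\'e's theorem there is exactly one such zero, proving (2).

The second term of \eqref{eq:far} decreases in $x>0$. For $1\le x\le1/\kappa$ it is at least $-\lambda\log x$, because $x^\epsilon-1\le\epsilon x^\epsilon\log x$. Hence $g\ge\kappa$ on $(y,1]$ when $x$ is below one absolute constant or above another. For the remaining real $s\notin\Omega$, Lemma \ref{lem:G} gives $g\ge c\kappa$. As $g\le C$, this proves (3) outside $\kappa\Omega$.

The function $h(\kappa s)$ is analytic and has no zeros on $\Omega$. Its modulus is $\asymp\kappa^{-3}$ on the boundary, and hence throughout. It is positive on the real diameter by continuity, which completes (3).

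Finally, $R$ varies continuously with the parameters, and for fixed $\kappa$ we have $h(t)=O_\kappa(t^{-3/4})$ on $(0,1]$. Continuity in $L^1$ follows by dominated convergence.
\end{proof}

\subsection{A quadrature formula for $h$}

Let $h_\pm$ be the positive and negative parts of $h$, and put
\[
\theta\ :=\ \min_P\frac{\int|P|^2h_+}{\int|P|^2h_-},\qquad H\ :=\ h_+-\theta h_-,
\]
where $P$ runs over nonzero polynomials in $e^{2\pi it}$ of degree at most $M$. Both quadratic forms are positive definite, so $\theta$ is a positive continuous function on $Q$.

\begin{lem}\label{lem:quad}
The following hold on $Q$.
\begin{enumerate}
\item There are nodes $t_0<x_1<\dots<x_M<1$, continuous in $(\bp,b)$, and weights $\omega_j>0$, such that $\int TH=\sum_j\omega_jT(x_j)$ for all trigonometric polynomials $T$ of degree at most $M$.
\item We have $x_j=j/M+O(\kappa^{5/4})$.
\item If $b=\frac12-\rho^2$ then $\theta>1$, and if $b=\frac12+\rho^2$ then $\theta<1$.
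\end{enumerate}
\end{lem}

\begin{proof}[Proof of part (1): finding the nodes]
By the choice of $\theta$, the Carath\'eodory--Toeplitz theorem applies to $H$ and gives a formula with at most $M$ nodes. Let $\Lambda(t):=\sin\pi t\,\sin\pi(t-t_0)$. This has degree $1$, and $\Lambda H>0$ almost everywhere by Lemma \ref{lem:h}. If there were fewer than $M$ nodes, some $P\ne0$ of degree at most $M-1$ would vanish at all of them. Then $\int|P|^2\Lambda H=0$, which is impossible.

Let $\ell_j$ be the Lagrange polynomial in $e^{2\pi it}$, of degree $M-1$, that equals $1$ at $x_j$ and $0$ at the other nodes. Then
\begin{equation}\label{eq:lag}
0\ <\ \int|\ell_j|^2\Lambda H\ =\ \omega_j\Lambda(x_j),
\end{equation}
so $x_j\in(t_0,1)$. By uniqueness and weak compactness, $\sum\omega_j\delta_{x_j}$ is weakly continuous in the parameters. It always has exactly $M$ atoms, none at $0$, so the ordered nodes are continuous.
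\end{proof}

\begin{proof}[Proof of part (2): locating the nodes]
We deduce equidistribution from a bound on the $\ell_j$, an idea of Erd\H os and Tur\'an. The right side of \eqref{eq:lag} is at most $\int H\le C\kappa^{-4}$, while $\Lambda H\ge c\kappa^6$ for $\|t\|\ge\kappa^{5/2}$. By Chebyshev's inequality, $|\ell_j|^2\le\kappa^{-14}$ outside a set of measure $2\kappa^{5/2}+C\kappa^4$. The Remez inequality then gives $|\ell_j|\le\exp(C\kappa^{-1/2})$ everywhere.

With $z_j=e^{2\pi ix_j}$ we have $\prod_j(z-z_j)=z^M-\sum_jz_j^M\ell_j(z)$. So this product obeys a bound of the same form on $|z|=1$. The Erd\H os--Tur\'an inequality for the arc $[0,x_j]$ yields $|j-Mx_j|\le C\kappa^{-7/4}$.
\end{proof}

\begin{proof}[Proof of part (3): the extreme values of $b$]
Let $b=\frac12-\rho^2$, so that $Mt_*\to0$. The de la Vall\'ee Poussin kernel $\mathcal V$ reproduces trigonometric polynomials of degree $M$ and satisfies $|\mathcal V(t)|\le C\min(M,M^{-1}\|t\|^{-2})$. Let $I=[0,4t_*]$. For $x\in I$ and $t\notin I$ we have $|\mathcal V(x-t)|\le C\kappa h(t)$. This follows from Lemma \ref{lem:h}(2) if $\|t\|\le y$, and from Lemma \ref{lem:h}(3) otherwise. Since $|P|^2=\mathcal V*|P|^2$,
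\[
\max_I|P|^2\ \le\ CMt_*\max_I|P|^2+C\kappa\int|P|^2h_+ .
\]
The first term on the right can be absorbed. By \eqref{eq:near}, $h_-$ is supported in $I$ and $\int h_-\le C\kappa^{-4}t_*$. Therefore $\int|P|^2h_-\le CMt_*\int|P|^2h_+$, and $\theta>1$.

Now let $b=\frac12+\rho^2$, so that $Mt_*\to\infty$. Take for $|P|^2$ the Fej\'er kernel of degree $M$ centered at $t_*/4$. All but $O(1/(Mt_*))$ of its unit mass lies in $(0,t_*/2)$, where $h\le-c\kappa^{-4}$. Since $h_+\le C\kappa^{-4}$, we get $\theta\le C/(Mt_*)<1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:example}}

\begin{proof}[Proof of part (1): cancelling one more coefficient]
Let $l=\kappa^{-2}$. By Lemma \ref{lem:quad}(2), the four points $x_{l+1}/\kappa,\dots,x_{l+4}/\kappa$ are $1+O(\kappa^{1/4})$. Let $\mathbf D(\bp,b)\in\R^4$ list the Newton divided differences, of orders $0$ to $3$, of $g(\kappa s)/\kappa$ at these points. It is continuous on $Q$. By Lemma \ref{lem:h}(1) and Cauchy's formula for divided differences,
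\[
\mathbf D(\bp,b)\ =\ \big(G^{(i)}(1)/i!\big)_{i=0}^3+o(1)\ =\ \mathsf J(\bp-\bp_0)+O(\rho^2)+o(1).
\]
Write $[\,\cdot\,]$ for the nearest point of $[\frac12-\rho^2,\frac12+\rho^2]$. For small $\rho$ and $\kappa$, the continuous map
\[
(\bp,b)\ \longmapsto\ \big(\bp-\mathsf J^{-1}\mathbf D(\bp,b),\ [\,b+\log\theta\,]\big)
\]
sends $Q$ into itself. By Brouwer's theorem it has a fixed point. There $\mathbf D=0$, and Lemma \ref{lem:quad}(3) shows that $b$ is not an endpoint. Hence $\theta=1$ and $H=h$.

Since $\mathbf D=0$, the four zeros of $g$ in $\kappa\Omega$ are $x_{l+1},\dots,x_{l+4}$. So $R$ vanishes at these consecutive nodes and is positive at the other $M-4$. Put $N:=M-2$, which depends only on $d$. For $T$ of degree at most $N$,
\[
\int Tg\ =\ \int (TR)\,h\ =\ \sum_j\omega_jR(x_j)\,T(x_j).
\]
By \eqref{eq:gJ}, the positive measure
\[
\nu\ :=\ u_1J_{\alpha,A}(\cdot-y)+u_2J_{\alpha+\epsilon+b,A}+\sum_j\omega_jR(x_j)\,\delta_{x_j}
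\]
therefore has $\hat\nu(k)=0$ for $1\le|k|\le N$. It has $2+(M-4)=N$ nonzero terms. After normalization, \eqref{eq:nu} identifies $K_A*\nu$ with $F_B'$ for an $N$-mixture. Its shapes are $\alpha$, $\alpha+\epsilon+b$ and $\alpha+1+\epsilon$, and $\epsilon<5\kappa<d-1$.
\end{proof}

\begin{proof}[Proof of part (2): amplifying the gain]
Now fix any $B>1$, with $L=\log B$, and let $q=\lfloor n/N\rfloor$. For large $n$, part (1) applies in base $B^{1/q}$. It gives an $N$-mixture $Y$ with $\mathbb E[Y^{-2\pi ikq/L}]=0$ for $1\le|k|\le N$.

Let $X=B^{U/q}Y$, where $U$ is independent of $Y$ and uniform on $\{0,\dots,q-1\}$. Then $X$ is an $n$-mixture with the same shapes. In base $B$, its coefficient $\widehat{F_B'}(k)$ is zero unless $q\mid k$, in which case it is $\mathbb E[Y^{-2\pi ik/L}]$. So it vanishes for $0<|k|<q(N+1)$. The shapes are bounded, so \eqref{eq:Khat} and Stirling's formula give
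\[
\Delta(X)\ \le\ \sum_{|k|\ge q(N+1)}\frac{|\widehat{F_B'}(k)|}{\pi|k|}\ \le\ n^{O(1)}\exp\left(-\Big(1+\frac1N\Big)\frac{\pi^2n}{L}\right),
\]
where the implied constant does not depend on $n$. This implies the stated bound for large $n$.
\end{proof}

\section{Examples and analysis}\label{sec:analysis}

Take $B=10$ and shapes in $[1,2]$. From the leading terms of \eqref{eq:Estar}, the least deviations for one, two and three components are about $1.8\cdot10^{-2}$, $1.8\cdot10^{-4}$ and $2.0\cdot10^{-6}$. In the limit, each further component gains a factor $e^{\pi^2/\log10}\approx73$. Allowing all positive integer shapes as well changes none of these numbers. Allowing the interval $[1,2.01]$ improves the exponential rate.

The same results hold for other families. We have $\log_B(X^{-1/p})=-\log_{B^p}X$, and $\Delta$ is unchanged by reflection of $\T$. So Theorem \ref{thm:lower} and Theorem \ref{thm:example}(2) hold, with $B^p$ in place of $B$ in the bounds, for mixtures of the generalized gamma variables $X_{\alpha_j,\beta_j}^{-1/p}$ with a common $p>0$. With $\alpha=1$, this gives the least deviation of a mixture of $n$ exponential or Erlang distributions, and of $n$ Weibull distributions of a common shape.

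We have not determined the best exponent for $d>1$, and we prove no lower bound for that case. The gain $1/(2N)$ from our construction is small, and we have not made it explicit.

\appendix

\section{Matching Benford's Law in the special case of the first digit}\label{app}

No finite mixture with shapes in $\cA_\alpha$ is Benford, by Theorem \ref{thm:lower}. A test that reads only the first digit can nevertheless be passed exactly.

\begin{thm}
Let $B\ge4$ be an even integer and let $\alpha>0$.
\begin{enumerate}
\item A mixture with shapes in $\cA_\alpha$ and exactly the Benford first-digit probabilities has at least $B/2$ components.
\item There is such a mixture with $B/2$ components, all of shape $\alpha$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of part (1)]
Apply Lemma \ref{lem:count} with $\mu$ uniform, noting that $\nu\ne1$ by \eqref{eq:unbounded}. Lemma \ref{lem:cvd} and Rolle's theorem show that $F_B(z)-z$ has at most $2n$ zeros on $\T$. It vanishes at $\log_B1,\dots,\log_B(B-1)$, so $2n\ge B-1$.
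\end{proof}

\begin{proof}[Proof of part (2)]
We use the usual boundary argument for moment cones. Let $\Phi(x)\in\R^{B-1}$ be the vector of first-digit probabilities of $X_{\alpha,B^x}$. The set $\mathcal C=\{\int\Phi\,dm:m\ge0\}$ is a closed convex cone, and it contains the Benford vector $\int_0^1\Phi(x)\,dx$. Subtract from this vector the largest multiple $w\Phi(0)$, $w\ge0$, that leaves it in $\mathcal C$.

The result $\int\Phi\,dm$ is a boundary point of $\mathcal C$. So there is a vector $\mathbf c\ne0$ such that $\mathbf c\cdot\Phi$ is nonnegative and vanishes on the support of $m$. Now $\mathbf c\cdot\Phi(-x)$ is the convolution of $K_\alpha$ with a nonzero step function having $B-1$ steps. That step function has at most $B-2$ sign changes, since their number is even. By Lemma \ref{lem:cvd}, $\mathbf c\cdot\Phi$ has at most $B-2$ zeros with multiplicity, and each is at least double. Thus $m$ is supported on at most $B/2-1$ points. The probability measure $m+w\delta_0$ gives the required weights and values of $\log_B\beta_j$.
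\end{proof}

\end{document}
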